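# THE SHARPEST VERTEX OF A POLYTOPE AND THE WORST-CASE CONVERGENCE OF SHAKE-AND-BAKE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

We ask how fast the original, limping and running shake-and-bake algorithms can converge from their worst starting point, on the most favorable polytope with $m$ facets in $\mathbb R^d$ ($d\ge3$). For $m\ge 2d$, we show that every such polytope has a vertex of solid angle at most $\exp(-cd/\log(m/d))$, and that this exponent has the best possible order. The worst-case number of iterations is the reciprocal of the smallest solid angle, up to factors polynomial in $d$ and a condition number. Hence the least number of facets that permits polynomial convergence from every start is $\exp(\Theta(d/\log d))$.

Boender et al. (1991) introduced the *shake-and-bake* (SB) algorithms for sampling the boundary of a polytope $S$. They proved that convergence is geometric at a rate that does not depend on the starting point. Their rate comes from a lower bound on the four-step transition density, and it is very slow in high dimension. Part of this slowness is real, since on a cube a chain started next to a vertex waits about $2^d$ iterations for a direction that leads away from it. One might hope to avoid such corners by rounding the polytope, or by using more constraints. In this paper we ask whether *any* polytope of moderate size allows fast convergence from all starting points. The answer is no, and we determine how many facets are needed.

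Comets et al. (2009) extended the geometric convergence of running SB to general domains. Dieker and Vempala (2015) gave a polynomial bound from a warm start under a curvature condition that excludes polytopes. Janković et al. (2026) survey the subject and report computations on rounded polytopes. For hit-and-run, Lovász and Vempala (2006) showed that starting near a corner costs only a power of the logarithm of the distance to the boundary. None of these papers gives a lower bound valid for all polytopes.

Our question leads to an extremal problem: how large can the smallest solid angle of a polytope with $m$ facets be? For simplices, Karasev et al. (2015) obtained the answer $\exp(-(\frac12+o(1))d\log d)$. Akopyan and Karasev (2015) found exact answers for some three-dimensional polytopes. The argument of Karasev et al. finds a normal cone of large volume by counting vertices. For general $m\geq 2d$ it gives about $\exp(-cd^2/m)$, which says nothing once $m$ is of order $d^2$.

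We replace the volume of the normal cone by its statistical dimension (Amelunxen et al. 2014), and obtain the correct order of the exponent for every $m>d$. The closest argument known to us is that of Milo (2026), who bounds the mean width of a polytope inside the unit ball. Like him, we find the dimension of a face by integrating a nearest point map by parts, and then take a union bound over the spans of few facet normals.

Section 1 states the results. In Section 2 we find the sharp vertex, and in Section 3 we construct polytopes whose vertices are as blunt as possible. Section 4 relates solid angles to the rate of convergence, and Section 5 discusses the scope of the results.

## 1. THE PROBLEM AND THE RESULTS

### 1.1. Introduction

Let $d\ge3$, and let
$$S=\{x\in\mathbb R^d: a_i'x\le b_i,\ i=1,\dots,m\},\qquad \|a_i\|=1,$$
be bounded and full-dimensional, with no redundant constraints. Let $\partial S^0$ be the set of points of $S$ at which exactly one constraint, written $a_x'x=b_x$, is binding. We denote surface measure on $\partial S$ by $\sigma$, and put $U=\sigma/\sigma(\partial S)$.

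The uniform distribution on the unit sphere is $\mu$, and $G$ is a standard normal vector. The unit ball of $\mathbb R^d$ has volume $B_d$ and surface area $C_d=dB_d$. The letters $c$ and $C$ without subscripts denote positive absolute constants, which may change from line to line.

If $J$ is the set of constraints binding at a vertex $w$, then the *tangent cone* at $w$ and its polar, the *normal cone*, are
$$T_w=\{v:a_i'v\le0,\ i\in J\},\qquad N_w=\operatorname{cone}\{a_i:i\in J\}.$$
The *solid angle* at $w$ is $\mu(T_w)=\Pr\{G\in T_w\}$, and $\omega(S)$ is the smallest solid angle at a vertex.

Let $D(S)$ be the diameter of $S$, and let $\epsilon(S)$ be the smallest positive value of $b_i-a_i'w$ over all constraints $i$ and vertices $w$. We call $\kappa(S)=D(S)/\epsilon(S)\geq1$ the *condition number*. If $S$ contains a ball of radius $r$, then so does the part of $w+T_w$ within distance $D(S)$ of $w$. Hence
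$$\omega(S)\ge (r/D(S))^d. \tag{1}$$

### 1.2. The Three Algorithms

From $x\in\partial S^0$ an SB algorithm draws a unit vector $v$ with $a_x'v<0$ and follows it to the hit point $y\in\partial S$. It then either moves to $y$ or stays at $x$. Let $\phi_x$ and $\phi_y$ be the acute angles between $v$ and the normals at $x$ and $y$.

- *Original SB* draws $v$ uniformly and moves with probability $\cos\phi_x/(\cos\phi_x+\cos\phi_y)$.
- *Limping SB* draws $v$ uniformly and moves with probability $\cos\phi_x$.
- *Running SB* draws $v$ with density proportional to $\cos\phi_x$ and always moves.

We use two properties that follow from the formulas of Boender et al.

i. The density of $v$ with respect to $\mu$ is at most $C_d/B_{d-1}\le M:=\sqrt{2\pi d}$.

ii. The density $p(y\mid x)$ of a move from $x$ to $y$ is symmetric, and
$$p(y\mid x)\ge \Gamma(x,y):=\frac{\cos\phi_x\cos\phi_y}{C_d\|x-y\|^{d-1}}.$$

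Thus the transition kernel $P$ is self-adjoint on $L^2(\sigma)$. For each algorithm, the *worst-case mixing time* is
$$\tau(S)=\min\Big\{n:\ \sup_{x\in\partial S^0}\ \sup_{A\subseteq\partial S}|P^n(x,A)-U(A)|\le\tfrac14\Big\}.$$

### 1.3. The Results

For $m>d$ define
$$\Lambda=\Lambda(d,m)=d\log\Big(1+\frac1{\log(m/d)}\Big).$$
This is of order $d\log d$ for $m=d+1$, and of order $d/\log(m/d)$ for $m\ge2d$.

**Theorem 1.** *Let $m>d\ge3$.*

a. *Every polytope $S\subset\mathbb R^d$ with at most $m$ facets has $\omega(S)\le e^{-c\Lambda}$.*

b. *Some polytope $S\subset\mathbb R^d$ with at most $m$ facets has $\omega(S)\ge e^{-C(1+\Lambda)}$ and $\kappa(S)\le10^6d^6$.*

**Theorem 2.** *For each of the three algorithms and every polytope $S\subset\mathbb R^d$, $d\ge3$,*
$$\max\Big\{\frac{3}{4\sqrt{2\pi d}\;\omega(S)},\ \frac{d+1}8\Big\}\le\tau(S)\le\frac{C\,(d\,\kappa(S))^{13}}{\omega(S)}.$$

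**Theorem 3.** *Let $m>d\geq3$, and let $\tau^*(d,m)$ be the minimum of $\tau(S)$ over the polytopes in $\mathbb R^d$ with at most $m$ facets. For each of the three algorithms,*
$$c\,(\Lambda+\log d)\le\log\big(2\tau^*(d,m)\big)\le C\,(\Lambda+\log d).$$
*In particular, $\tau^*(d,m(d))$ is bounded by a polynomial in $d$ if and only if $\log m(d)=\Omega(d/\log d)$.*

For example, every polytope with polynomially many facets has starting points that require $\exp(\Omega(d/\log d))$ iterations. No affine rounding can remove them, since rounding preserves the number of facets.

## 2. EVERY POLYTOPE HAS A SHARP VERTEX

Most of Theorem 1a is contained in the following statement, which also shows that sharp vertices are typical.

**Theorem 4.** *Let $S$ have at most $m$ facets, and let $u$ have distribution $\mu$. With probability at least $1-e^{-d/36}$, every vertex that maximizes $u'x$ over $S$ has solid angle at most*
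$$\exp\Big(-\frac{d}{96\log(51m/d)}\Big).$$

We need two lemmas. For a set $I$ of constraints, let $\Pi_I$ be the orthogonal projection onto the span of $\{a_i:i\in I\}$. For a cone $N$, let $\Pi_N$ be the nearest point map, and let $\delta(N)=E\|\Pi_NG\|^2$ be the *statistical dimension*. The first lemma is an approximate Carathéodory theorem in which $\delta(N)$ takes the place of $d$.

**Lemma 1.** *Let $N$ be generated by some of the $a_i$, and let $u\in N$ be a unit vector. There is a random set $I$ of constraints such that*
$$E|I|\le4\delta(N),\qquad E\|\Pi_Iu\|^2\ge5/9.$$

**Proof.** Put $\delta=\delta(N)$, $t=3\sqrt\delta$ and $Y=\Pi_N(tu+G)$. The point $Y$ lies in the relative interior of a face of $N$. Choose $I$ so that $\{a_i:i\in I\}$ is a basis of the span of this face.

Almost surely, $\Pi_N$ agrees with $\Pi_I$ near $tu+G$, so its divergence there is $|I|$. Since $\Pi_N$ is Lipschitz, Gaussian integration by parts gives
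$$E|I|=E\,G'Y.$$
This is the degrees of freedom identity of Meyer and Woodroofe (2000).

As $Y\in N$, we have $G'Y\le\|\Pi_NG\|\,\|Y\|$. As $\Pi_N$ is nonexpansive, $\|Y\|\le t+\|\Pi_NG\|$. Therefore
$$E|I|\le t\sqrt\delta+\delta=4\delta.$$

Because $tu\in N$, the nearest point $Y$ satisfies $(tu+G-Y)'(tu-Y)\le0$, that is, $\|Y-tu\|^2\le G'(Y-tu)$. Taking expectations gives $E\|Y-tu\|^2\le E\,G'Y\le4\delta$. Finally $Y$ lies in the range of $\Pi_I$, so
$$1-E\|\Pi_Iu\|^2\le t^{-2}E\|Y-tu\|^2\le4/9.\qquad\square$$

**Lemma 2.** *Let $u$ have distribution $\mu$, and put $L=\log(51m/d)$. With probability at least $1-e^{-d/36}$,*
$$\|\Pi_Iu\|^2\le\frac29+\frac{4L|I|}{d}\quad\text{for all }I. \tag{2}$$

**Proof.** Write $G=\|G\|u$, where the two factors are independent and $E\|G\|^2=d$. By Jensen's inequality,
$$E\exp(d\|\Pi_Iu\|^2/4)\le E\exp(\|\Pi_IG\|^2/4)\le2^{|I|/2}.$$
Let $s=d/(36m)$ and
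$$Z=\sum_I(s/\sqrt2)^{|I|}\exp(d\|\Pi_Iu\|^2/4).$$
Then $EZ\le(1+s)^m\le e^{d/36}$, so $Z\le e^{d/18}$ with the stated probability. In that event every term of $Z$ is at most $e^{d/18}$. Since $36\sqrt2<51$, this gives (2). $\square$

**Proof of Theorem 4.** Fix $u$ satisfying (2). If the vertex $w$ maximizes $u'x$, then $u\in N_w$. Averaging (2) over the set $I$ of Lemma 1 gives $5/9\le2/9+16L\delta(N_w)/d$. Hence
$$\delta(N_w)\ge\frac d{48L}.$$

The inequality of Talagrand (1996) states that a probability distribution $\nu$ can be coupled with $G$ so that the mean squared distance is at most twice the relative entropy of $\nu$ with respect to the law of $G$. Take for $\nu$ the law of $G$ conditioned on $T_w$. The distance from $G$ to $T_w$ is $\|\Pi_{N_w}G\|$, so we obtain $\delta(N_w)\le2\log(1/\mu(T_w))$. The theorem follows. $\square$

**Proof of Theorem 1a.** Write $m=(1+s)d$. Fix an absolute constant $s_0\in(0,1/3]$ such that $3s\log(2e/s)\le\sqrt s$ for $0<s\le s_0$. If $s\ge s_0$, then
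$$\Lambda\le \frac d{\log(m/d)}\le \frac{Cd}{\log(51m/d)},$$
and Theorem 4 applies.

For $s<s_0$ we follow Karasev et al. (2015). They use the theorem of Gao, Hug and Schneider (2003) that, among convex cones of a given measure, a circular cone has the polar of largest measure. A circular cone of half-angle $\theta\le\pi/2$ has measure at most $\sin^{d-1}\theta$, and its polar has half-angle $\pi/2-\theta$. If $S$ has $V$ vertices, then some normal cone has measure at least $1/V$. Consequently,
$$\omega(S)\le\big(1-V^{-2/(d-1)}\big)^{(d-1)/2}\le\Big(\frac{2\log V}{d-1}\Big)^{(d-1)/2}.$$
Now $V\le\binom m{m-d}\le(2e/s)^{sd}$, so the last fraction is at most $\sqrt s$. Thus $\omega(S)\le s^{(d-1)/4}\le s^{d/6}$. On the other hand, $\Lambda\le d\log(1+2/s)\le2d\log(1/s)$. Hence $\omega(S)\le e^{-\Lambda/12}$. $\square$

## 3. POLYTOPES WITH BLUNT VERTICES

Our examples are products of the polytopes in the next lemma. The idea is to make the normals at each vertex look like a long common vector plus the partial sums of an orthonormal basis. The constraints at that vertex then behave like one random walk, instead of like $k$ independent conditions.

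**Lemma 3.** *For every $k\ge1$ there is a polytope $Q_k\subset\mathbb R^k$ with at most $160^k$ facets such that*
$$\omega(Q_k)\ge\tfrac14,\qquad D(Q_k)\le1,\qquad\epsilon(Q_k)\ge10^{-6}k^{-5}.$$

**Proof.** Let $q$ be the piecewise linear function that agrees with $t^2$ at the integers, so that $t^2\le q(t)\le t^2+1/4$. Define the convex function
$$F(y)=k\sum_iq(y_i)+\sum_{i<j}q(y_i-y_j).$$
It is integer-valued on $\mathbb Z^k$, and
$$k\|y\|^2\le F(y)\le2k\|y\|^2+k^2/2. \tag{3}$$

The hyperplanes on which some $y_i$ or $y_i-y_j$ is an integer cut $\mathbb R^k$ into the triangulation of Freudenthal (1942). Its simplices, each of diameter $\sqrt k$, are
$$\Delta=\operatorname{conv}\{z+e_{i_1}+\dots+e_{i_j}:0\le j\le k\}, \tag{4}$$
where $z\in\mathbb Z^k$ and $i_1,\dots,i_k$ is a permutation of $1,\dots,k$. On $\Delta$, the function $F$ agrees with an affine function $F_\Delta$ having integer coefficients. Moreover $F\ge F_\Delta$ everywhere, with equality exactly on $\Delta$.

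Put $\ell=73k^2+1/2$ and $Y=\{y:F(y)\le\ell\}$. By (3), $Y$ is a polytope with the origin in its interior, and
$$6\sqrt k\le\|y\|\le9\sqrt k\quad\text{for }y\in\partial Y. \tag{5}$$
Each facet of $Y$ has the form $\Delta\cap\{F_\Delta=\ell\}$. Let $Q_k$ be the polar of $Y$. By (5), $D(Q_k)\le1$.

*Facets.* The facets of $Q_k$ correspond to the vertices of $Y$. Since $\ell$ is not an integer, each vertex of $Y$ is the unique point at level $\ell$ on an edge $[z,\tilde z]$ of the triangulation with $F(z)<\ell<F(\tilde z)$.

The unit cubes centered at the possible points $z$ lie in a ball of radius $9.5\sqrt k$. Since $B_k\le(2\pi e/k)^{k/2}$, there are at most $40^k$ such points. Also $\tilde z-z\in\pm\{0,1\}^k$, which leaves at most $4^k$ choices for $\tilde z$. This gives at most $160^k$ facets.

*Solid angles.* A vertex $w$ of $Q_k$ corresponds to a facet of $Y$, and this facet generates $N_w$. It lies in a simplex (4), for which $\|z\|\ge5\sqrt k$ by (5). Hence $G\in T_w$ whenever
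$$G'z\le-2\sqrt k\quad\text{and}\quad\max_j\,(G_{i_1}+\dots+G_{i_j})\le2\sqrt k.$$
Let $\Phi$ be the standard normal distribution function. The first event has probability at least $\Phi(-2/5)>0.34$. By Lévy's maximal inequality, the second fails with probability at most $2\Phi(-2)<0.05$. So $\omega(Q_k)\ge1/4$.

*Slacks.* For $w$ and $\Delta$ as above,
$$1-w'y=\frac{\ell-F_\Delta(y)}{\ell-F_\Delta(0)}\qquad(y\in\mathbb R^k).$$
The affine piece of $q$ on $[n,n+1]$ takes the value $-n(n+1)$ at $0$, and $n(n+1)\le2q(t)$ on this interval. Applying this at a point of $\Delta\cap\partial Y$ gives $-F_\Delta(0)\le2\ell$. The denominator is therefore at most $3\ell\le222k^2$.

Let $y=(1-t)z+t\tilde z$ be any vertex of $Y$, with $[z,\tilde z]$ now denoting its edge. By (3) and (5), $F(\tilde z)\le201k^2$. Since $\ell$ is a half-integer, both $t$ and $1-t$ are at least $1/(402k^2)$. The numerator equals
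$$(1-t)(F-F_\Delta)(z)+t\,(F-F_\Delta)(\tilde z),$$
a convex combination of two nonnegative integers. So it is either zero or at least $1/(402k^2)$. Dividing by the denominator and by $\|y\|\le9\sqrt k$ gives the bound on $\epsilon(Q_k)$. $\square$

**Proof of Theorem 1b.** In an orthogonal product of polytopes, the numbers of facets add and the values of $\omega$ multiply, while $\epsilon$ is the minimum over the factors. All our factors have diameter at most $1$ and $\epsilon\ge10^{-6}d^{-5}$, so the products have $\kappa\le10^6d^6$.

1. Let $m\le2d$ and $j=m-d$. Take the product of $j$ regular simplices with unit edges and dimensions at most $\lceil d/j\rceil\le 2d/j$. It has $m$ facets. Such a simplex of dimension $n$ has $\epsilon\geq1/\sqrt2$ and inradius at least $1/(2n)$. Applying (1) to each factor,
$$\omega(S)\ge(4d/j)^{-d}\ge(1+d/j)^{-2d}\ge e^{-2\Lambda}.$$

2. Let $2d<m<160d$. Then $\Lambda\ge cd$, and the unit cube has $\omega=2^{-d}$.

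3. Let $m\ge160d$, and put $k=\min\{d,\lfloor\log_{160}(m/d)\rfloor\}$. Take the product of $n=\lceil d/k\rceil$ polytopes from Lemma 3, with dimensions at most $k$. It has at most $d\cdot160^k\le m$ facets, and $\omega(S)\ge4^{-n}$. Here $n\le1+11d/\log(m/d)\le1+22\Lambda$. $\square$

## 4. THE RATE OF CONVERGENCE

In this section we write $\omega,D,\epsilon,\kappa$ for the parameters of $S$. Let $\varrho$ be the norm of $P$ on the functions of mean zero in $L^2(\sigma)$. Theorem 2 follows from Lemmas 4, 5 and 8.

### 4.1. Lower Bounds

**Lemma 4.** $\tau(S)\ge3/(4M\omega)$.

**Proof.** Let $w$ be a vertex with solid angle $\omega$, and let $J$ be its set of binding constraints. For $\eta>0$ put
$$V_\eta=\{v:\|v\|=1,\ a_i'v\le\eta\text{ for all }i\in J\}.$$
If the direction drawn at $x$ is not in $V_\eta$, then some $i\in J$ has $a_i'v>\eta$. The hit point is then within distance $(b_i-a_i'x)/\eta\le\|x-w\|/\eta$ of $x$.

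By property i, the first $n$ directions all avoid $V_\eta$ with probability at least $1-nM\mu(V_\eta)$. In that event
$$\|X^n-w\|\le(1+1/\eta)^n\|X^0-w\|.$$
As $X^0\to w$, the $U$-measure of the ball with this radius tends to zero. Letting $\eta\to0$ afterwards, we find
$$\sup_x\sup_A|P^n(x,A)-U(A)|\ge1-nM\omega.\qquad\square$$

**Lemma 5.** $\tau(S)\ge(d+1)/8$.

**Proof.** Let $X^0$ have distribution $U$, and translate $S$ so that $EX^0=0$. Let $v$ be the direction drawn at $X^0$. Let $e=v$ if the chain moves, and $e=0$ otherwise. Since $(X^0,X^1)$ is exchangeable,
$$E\|X^1-X^0\|^2=E(e'X^1-e'X^0)^2\le4E(e'X^0)^2\le4E(v'X^0)^2.$$
Given $X^0=x$, the matrix $E\,vv'$ is $I/d$ for original and limping SB, and $(I+a_xa_x')/(d+1)$ for running SB. Hence
$$E\|X^1-X^0\|^2\le\frac{8}{d+1}E\|X^0\|^2.$$
Testing $P$ on the coordinate functions gives $\varrho\ge1-4/(d+1)$.

The self-adjoint operator $f\mapsto P^\tau f-\int f\,dU$ has norm at most $1/2$ on $L^\infty$. The same bound then holds on $L^1$, and by interpolation on $L^2$. Thus $1/2\ge\varrho^\tau\ge1-4\tau/(d+1)$. $\square$

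### 4.2. The Upper Bound

We compare SB with hit-and-run in a slightly smaller copy of $S$. Put the centroid of $S$ at the origin. Then $-S\subseteq dS$, so $b_i-a_i'w\le(d+1)b_i$ for every vertex $w$. Hence $S$ contains the ball of radius $r=\epsilon/(d+1)$ about the origin. Define
$$\lambda=\frac{\epsilon}{dD},\qquad K=(1-\lambda)S,\qquad\rho=\lambda r.$$
Every point of $K$ is at distance at least $\rho$ from $\partial S$, and $D/\rho\le2d^2\kappa^2$.

**Lemma 6.** *Let $\epsilon_1=(1+1/d)\epsilon$. For every $x\in S$, the set $A_x=\{z\in K:\|z-x\|\le\epsilon_1\}$ has volume at least $\omega B_d\epsilon_1^d/11$.*

**Proof.** Let $S_x=\{y\in S:\|y-x\|\le\epsilon\}$. If $x$ is a vertex, then $S_x$ has volume $\mu(T_x)B_d\epsilon^d$ by the definition of $\epsilon$. By the Brunn–Minkowski inequality, $\operatorname{vol}(S_x)^{1/d}$ is concave on $S$. So $\operatorname{vol}(S_x)\ge\omega B_d\epsilon^d$ for all $x\in S$.

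Now $(1-\lambda)S_x\subseteq A_x$, because $\lambda\|x\|\le\epsilon/d$. It remains to note that $(1-\lambda)^d\ge1/4$ and $(1+1/d)^d\le e<11/4$. $\square$

**Lemma 7.** $1-\varrho\ge c\,\omega/(d^{11}\kappa^8)$.

**Proof.** Let $f\in L^2(\sigma)$ have mean zero. By property ii,
$$\langle f,(I\pm P)f\rangle\ge\mathcal E_\pm:=\frac12\iint\big(f(x)\pm f(y)\big)^2\,\Gamma(x,y)\,d\sigma(x)\,d\sigma(y).$$
It suffices to show that $\int f^2d\sigma\le Cd^{11}\kappa^8\omega^{-1}\mathcal E_\pm$ for both signs.

For $z\in K$ and a unit vector $u$, let $x(z,u)$ be the point where the ray from $z$ in direction $u$ leaves $S$. Put
$$g(z,u)=f(x(z,u)),\qquad\bar g(z)=\int g(z,u)\,d\mu(u).$$
For fixed $z$, the change of variables $x=x(z,u)$ reads
$$d\mu(u)=\frac{\cos\gamma_x}{C_d\|x-z\|^{d-1}}\,d\sigma(x),\qquad\cos\gamma_x=\frac{b_x-a_x'z}{\|x-z\|}\ge\frac\rho D. \tag{6}$$

*Step 1: two nearly opposite rays.* Let $\theta=\rho/(2D)$. Draw $u$ from $\mu$, and draw $\tilde u$ uniformly among the unit vectors whose angle $\psi$ with $-u$ lies in $[\theta/2,\theta]$. On this set of pairs, $(u,\tilde u)$ has a constant density $\chi$ with respect to $\mu\otimes\mu$, where
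$$\chi\,C_{d-1}\int_{\theta/2}^\theta\sin^{d-2}\psi\,d\psi=C_d. \tag{7}$$
Give $z$ Lebesgue measure on $K$, and put $x=x(z,u)$ and $y=x(z,\tilde u)$. By (6), the pair $(x,y)$ has the following density with respect to $\sigma\otimes\sigma$:
$$\frac{\chi}{C_d^2}\int\frac{\cos\gamma_x\cos\gamma_y}{(st)^{d-1}}\,dz,\qquad s=\|x-z\|,\quad t=\|y-z\|. \tag{8}$$
The integral is over the $z\in K$ for which the angles $\alpha$ at $x$ and $\beta$ at $y$ of the triangle $xyz$ have sum $\psi\in[\theta/2,\theta]$.

Describe $z$ by $\alpha$, $\beta$ and its direction $\zeta$ from the line $xy$, which ranges over a sphere of area $C_{d-1}$. The area element in the plane of the triangle is $st\,d\alpha\,d\beta/\sin\psi$. The distance from $z$ to the line is $st\sin\psi/\|x-y\|$. Therefore
$$dz=\frac{(st)^{d-1}\sin^{d-3}\psi}{\|x-y\|^{d-2}}\,d\alpha\,d\beta\,d\zeta.$$
Next, $|\cos\gamma_x-\cos\phi_x|\le\alpha\le\theta\le\frac12\cos\gamma_x$. So $\cos\gamma_x\le2\cos\phi_x$, and likewise at $y$. Using $\psi\le2\sin\psi$ and (7), we see that (8) is at most
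$$\frac{4\chi C_{d-1}\cos\phi_x\cos\phi_y}{C_d^2\,\|x-y\|^{d-2}}\int_{\theta/2}^\theta\psi\sin^{d-3}\psi\,d\psi\le8D\,\Gamma(x,y).$$
It follows that
$$\int_KE\big(g(z,u)\pm g(z,\tilde u)\big)^2dz\le16D\,\mathcal E_\pm. \tag{9}$$

*Step 2: all directions.* The step $u\to\tilde u$ is symmetric and commutes with rotations. By the Funk–Hecke formula and Laplace's integral (Müller 1966), its eigenvalue on the spherical harmonics of degree $j$ is
$$(-1)^jE(\cos\psi+\mathrm i\,\xi\sin\psi)^j.$$
Here $\xi$ is one coordinate of an independent uniform unit vector in $\mathbb R^{d-1}$, so $E\xi^2\le1/2$. For $j\ge1$ the modulus of the eigenvalue is at most
$$E\big(1-(1-\xi^2)\sin^2\psi\big)^{1/2}\le1-\tfrac14\sin^2(\theta/2)\le1-\theta^2/40.$$
Expanding $g(z,\cdot)$ in spherical harmonics, we obtain from (9)
$$\int_K\!\int g^2\,d\mu\,dz\le\frac{320D}{\theta^2}\mathcal E_+,\qquad\int_K\!\int(g-\bar g)^2\,d\mu\,dz\le\frac{320D}{\theta^2}\mathcal E_-. \tag{10}$$

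*Step 3: all points.* Let $Z$ be uniform on $K$, let $u$ be independent with distribution $\mu$, and let $\tilde Z$ be uniform on the chord of $K$ through $Z$ parallel to $u$. This is one step of hit-and-run.

Lovász and Vempala (2006) proved that hit-and-run has conductance at least $cr_0/(dD)$ in a convex body that has diameter at most $D$ and contains a ball of radius $r_0$ (see Kook and Vempala 2026 for a refinement). We take $r_0=2r/3$. Cheeger's inequality (Lawler and Sokal 1988) then gives
$$\operatorname{Var}\bar g(Z)\le Cd^4\kappa^2\,E\big(\bar g(Z)-\bar g(\tilde Z)\big)^2.$$
The pairs $(Z,u)$ and $(\tilde Z,u)$ have the same distribution, and $g(Z,u)=g(\tilde Z,u)$. So the last expectation is at most $4E(g(Z,u)-\bar g(Z))^2$. With $g_0=E\bar g(Z)$, it follows from (10) that
$$\int_K\!\int(g-g_0)^2\,d\mu\,dz\le Cd^4\kappa^2D\theta^{-2}\,\mathcal E_-. \tag{11}$$

*Step 4: return to the boundary.* By (6) and Lemma 6, for any constant $g_1$,
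$$\int_K\!\int(g-g_1)^2d\mu\,dz=\int(f(x)-g_1)^2\int_K\frac{b_x-a_x'z}{C_d\|x-z\|^d}\,dz\,d\sigma(x)\ge\frac{\rho\,\omega}{11d}\int f^2d\sigma.$$
Apply this with $g_1=0$ in the first inequality of (10), and with $g_1=g_0$ in (11). Since $D/(\rho\theta^2)=4(D/\rho)^3\le32d^6\kappa^6$, the lemma follows. $\square$

**Lemma 8.** $\tau(S)\le C(d\kappa)^{13}/\omega$.

**Proof.** Let $R(x,dy)$ be the kernel $\Gamma(x,y)\,d\sigma(y)$ restricted to $\|x-y\|\ge\rho$. Then $R\le P$. Since $\sigma(\partial S)\le C_dD^{d-1}$, we also have $R(x,\cdot)\le HU$ with $H=(D/\rho)^{d-1}$.

The total mass of $R(x,\cdot)$ is the integral of $\cos\phi_x\,d\mu(v)$ over the directions whose chord from $x$ has length at least $\rho$. Every direction from $x$ to a point of $A_x$ is of this kind and has $\cos\phi_x\ge\rho/D$. By Lemma 6 these directions have measure at least $\omega/11$. So the mass is at least $p_0=\rho\omega/(11D)$.

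Let $n=\lceil3/p_0\rceil$, and write
$$P^n=(P-R)^n+\sum_{j=0}^{n-1}(P-R)^jRP^{n-1-j}.$$
From any $x$, the first term has mass at most $e^{-3}<1/8$. The sum is a measure of mass at most $1$, and its density with respect to $U$ is at most $nH$. Hence, for every $n_1$,
$$\sup_A|P^{n+n_1}(x,A)-U(A)|\le\tfrac18+\tfrac12\sqrt{nH}\,\varrho^{n_1}.$$
By (1), $1/\omega\le(2d\kappa)^d$, so $\log(4\sqrt{nH})\le Cd\log(d\kappa)$. By Lemma 7, the right side is at most $1/4$ for some $n_1\le Cd^{12}\kappa^8\log(d\kappa)/\omega$. Since $n\le Cd^2\kappa^2/\omega$, the proof is complete. $\square$

### 4.3. The Most Favorable Polytope

**Proof of Theorem 3.** For the upper bound, apply Theorem 2 to the polytope of Theorem 1b.

For the lower bound, Theorems 1a and 2 give $\tau\ge c\,e^{c\Lambda}/\sqrt d$ and $\tau\ge d/8$ for every $S$ with at most $m$ facets. Multiplying the squares of these inequalities gives $\log(2\tau)\ge c(\Lambda+\log d)-C$. Since $\log(2\tau)\ge\log2$, the last term can be removed by decreasing $c$.

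Finally, $\Lambda=O(\log d)$ if and only if $\log(m/d)=\Omega(d/\log d)$, which is equivalent to $\log m=\Omega(d/\log d)$. $\square$

## 5. CONCLUDING REMARKS

Suppose that the $\nu$-step transition density is at least $\delta_0$ everywhere, as in the method of Boender et al. The proof of Lemma 4 shows that $\delta_0\,\sigma(\partial S)\le\nu M\omega(S)$. By Theorem 1a, no choice of $\nu$ can therefore give a polynomial bound on polytopes with polynomially many facets.

Lemma 4 uses only the bound $M$ on the direction density, and so it holds for any move probability. With $M=2$ its proof also applies to hit-and-run, where both $v$ and $-v$ must avoid $V_\eta$. It says nothing useful about SB algorithms whose directions are strongly concentrated, for instance toward a known center of $S$.

The slow starting points in Lemma 4 are extremely close to a vertex, and our exponential lower bounds do not concern starts well inside a facet. Theorem 4 shows that the vertex returned by a linear program with a random objective is, with high probability, one of the sharp ones. We have not tried to optimize the constants or the exponent $13$.

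## REFERENCES

Akopyan, A., and R. Karasev. 2015. Bounding Minimal Solid Angles of Polytopes. arXiv:1505.05263.

Amelunxen, D., M. Lotz, M. B. McCoy and J. A. Tropp. 2014. Living on the Edge: Phase Transitions in Convex Programs With Random Data. *Inform. Inference* **3**, 224–294.

Boender, C. G. E., R. J. Caron, J. F. McDonald, A. H. G. Rinnooy Kan, H. E. Romeijn, R. L. Smith, J. Telgen and A. C. F. Vorst. 1991. Shake-and-Bake Algorithms for Generating Uniform Points on the Boundary of Bounded Polyhedra. *Opns. Res.* **39**, 945–954.

Comets, F., S. Popov, G. M. Schütz and M. Vachkovskaia. 2009. Billiards in a General Domain With Random Reflections. *Arch. Rational Mech. Anal.* **191**, 497–537.

Dieker, A. B., and S. S. Vempala. 2015. Stochastic Billiards for Sampling From the Boundary of a Convex Set. *Math. Opns. Res.* **40**, 888–901.

Freudenthal, H. 1942. Simplizialzerlegungen von beschränkter Flachheit. *Ann. Math.* **43**, 580–582.

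Gao, F., D. Hug and R. Schneider. 2003. Intrinsic Volumes and Polar Sets in Spherical Space. *Math. Notae* **41**, 159–176.

Janković, I., A. Chalkis, E. Tsigaridas and V. Fisikopoulos. 2026. The Billiard Shake-and-Bake Algorithm for Uniform Sampling on the Boundary of Convex Polytopes. arXiv:2612.10874.

Karasev, R., J. Kynčl, P. Paták, Z. Patáková and M. Tancer. 2015. Bounds for Pach's Selection Theorem and for the Minimum Solid Angle in a Simplex. *Discrete Comput. Geom.* **54**, 610–636.

Kook, Y., and S. S. Vempala. 2026. Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878.

Lawler, G. F., and A. D. Sokal. 1988. Bounds on the $L^2$ Spectrum for Markov Chains and Markov Processes: A Generalization of Cheeger's Inequality. *Trans. Am. Math. Soc.* **309**, 557–580.

Lovász, L., and S. Vempala. 2006. Hit-and-Run From a Corner. *SIAM J. Comput.* **35**, 985–1005.

Meyer, M., and M. Woodroofe. 2000. On the Degrees of Freedom in Shape-Restricted Regression. *Ann. Statist.* **28**, 1083–1104.

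Milo, T. 2026. Combinatorial Dvoretzky Theory. arXiv:2611.26253.

Müller, C. 1966. *Spherical Harmonics*. Springer, Berlin.

Talagrand, M. 1996. Transportation Cost for Gaussian and Other Product Measures. *Geom. Funct. Anal.* **6**, 587–600.
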